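# Finite-Context Learning Dynamics of a Linear Transformer on Commuting Regression Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning often appears in stages during training, and solvable models can show what sets those stages. We study the model of Mainali and Teixeira (2025): one linear attention layer, without query self-attention, trained by population gradient flow on Gaussian vector-valued regression tasks that commute with the input covariance. Their logistic solution assumes aligned, balanced weights with two of the four weight blocks at zero. We show that it also misses a coupling between modes at finite context length $N$.

For every $N$ and every dimension we prove three results. (1) The global minimizers follow a water-filling rule, which discards all modes below an explicit threshold. (2) At any initialization scale, training reaches a global minimizer from almost every point with those two blocks at zero, and from almost every aligned point. (3) If the retained eigenvalues are distinct, then for almost every initial direction of all four blocks, the trajectory approaches a chain of saddle-to-saddle orbits as the initialization scale vanishes. This approximation is uniform over all training time, and its plateau values and transition timescales are explicit.

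## 1 Introduction

A transformer performs in-context learning (ICL) when it solves a new task from examples in its prompt (Brown et al., 2020). Linear regression with linear attention is the standard setting for asking how training produces this ability (Garg et al., 2022; von Oswald et al., 2023).

Mainali and Teixeira (2025), hereafter MT, proposed a vector-valued version with closed-form dynamics. In their solution every eigenmode of the input covariance is learned. Each follows its own logistic curve, on the timescale $1/s_i^2$ set by its eigenvalue $s_i$. The derivation requires initial weights that are diagonal in the eigenbasis, balanced mode by mode, and zero in two "null" blocks. It also commutes the empirical covariance with the weights, which is not valid at finite $N$.

We keep MT's model and compute its loss exactly. The modes turn out to compete: learning one adds sampling noise to the predictions of the others. As a result, weak modes are never learned, late modes are delayed, and each new mode reduces the gains of the earlier ones.

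Our main result, Theorem 4, describes the whole trajectory from generic small initialization when the retained eigenvalues are distinct. It needs none of MT's three conditions on the initial weights. Alignment becomes a conclusion, and the null blocks need not vanish. For initializations that are not small, we prove convergence to the optimum in the cases listed in Theorem 3.

### 1.1 Related Work

For scalar outputs, Ahn et al. (2023) and Zhang, Frei and Bartlett (2024) identified the optimal one-layer predictor, and the latter proved convergence from a structured initialization. Zhang, Singh, Latham and Saxe (2025) obtained a time course for white inputs. They also described staged learning with separate keys and queries through an ansatz. Kwon et al. (2026) studied identity initialization in the long-context limit, and Bai and Huang (2026) solved the linear flow that results from freezing the value matrix. The competition studied here involves a trainable value matrix with several outputs, which these models do not have.

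Chen et al. (2024) analysed multi-task softmax attention with decomposable weights, including how one head best divides its attention among tasks. The squared $\ell_1$ penalty behind our fixed point, and its thresholding solution, are known from dropout (Cavazza et al., 2018; Mianjy et al., 2018). Here the penalty is produced by the finite context.

Exact mode-by-mode dynamics go back to Saxe et al. (2014). Martin et al. (2026) recently treated unaligned two-layer linear networks with white inputs and isotropic imbalance. Jacot et al. (2021) conjectured convergence to a chain of orbits in deep linear networks, and Boix-Adserà et al. (2023) studied incremental learning in transformers with diagonal weights.

Our proof uses two earlier ideas. Jump times are computed from the logarithmic sizes of dormant modes, as in Berthier (2023) and Pesme and Flammarion (2023). A saddle is left along its fastest unstable direction, as in Li et al. (2021). In our model the fastest unstable space is two-dimensional, so we must also determine where each of its directions leads.

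## 2 Model Setup

### 2.1 Linear Transformer Architecture and Embedding

A prompt contains pairs $(x_n,y_n)\in\mathbb R^d\times\mathbb R^d$ for $n\le N$, with $y_n=Wx_n$, and a query $x_q$. The columns of $Z$ are the tokens $(x_n,y_n)$ and $(x_q,0)$. The layer is $Z+W^P(ZZ^\top/N)W^QZ$, and the prediction is the lower half of its last column.

Four $d\times d$ blocks affect the prediction: the lower blocks $p=(p_1,p_2)$ of $W^P$ and the left blocks $q=(q_1,q_2)$ of $W^Q$. As in MT's analysis, we omit the query from $ZZ^\top$. With $\hat\Sigma=N^{-1}\sum_n x_nx_n^\top$,

$$\hat y=(p_1+p_2W)\,\hat\Sigma\,(q_1+W^\top q_2)\,x_q. \tag{1}$$

Trajectories starting from $p_1=q_2=0$ are the same with or without this omission (Appendix A.1).

### 2.2 Task Statistics and Training Procedure

Inputs are independent draws from $\mathcal N(0,USU^\top)$, where $U$ is orthogonal and $S=\operatorname{diag}(s_1,\dots,s_d)$ with $s_1\ge\dots\ge s_d>0$. Tasks are $W=U\Lambda U^\top$, where $\Lambda$ is diagonal with independent standard normal entries $\lambda_i$. Conjugation by $U$ is an isometry of parameter space, so we take $U=I$.

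Like MT, we average over tasks and prompts and take the small-step limit. The parameters $\Theta=(p,q)$ then follow

$$\dot\Theta=-\nabla\mathcal L(\Theta),\qquad \mathcal L=\tfrac12\,\mathbb E|\hat y-Wx_q|^2. \tag{2}$$

We write $\sigma_i=\sqrt{s_i}$, $\varepsilon=1/N$, $\kappa=1+\varepsilon$ and $\bar\kappa=1+2\varepsilon$. The norm $\|\cdot\|$ is the Frobenius norm.

### 2.3 Modes and Channels

*Mode $i$*, denoted $w_i\in\mathbb R^{4d}$, consists of column $i$ of $p_1,p_2$ and row $i$ of $q_1,q_2$. Its four diagonal entries form two *channels*: the *direct* pair $((p_2)_{ii},(q_1)_{ii})$ and the *swapped* pair $((p_1)_{ii},(q_2)_{ii})$. Its *gain* is

$$a_i=(p_2)_{ii}(q_1)_{ii}+(p_1)_{ii}(q_2)_{ii}.$$

A mode is *pure* if it vanishes outside one channel. We use three subspaces, each invariant under (2):

- $\mathcal N$, where the null blocks $p_1,q_2$ vanish;
- $\mathcal D$, where all four blocks are diagonal (aligned);
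- $V_k$, where $w_j=0$ for all $j>k$.

MT's initializations lie in $\mathcal N\cap\mathcal D$ and also satisfy $p_2=q_1$.

## 3 Theory

**Exact Loss and Mode Coupling.** Define the random vectors

$$f_i=\sigma_i(p_1+\lambda_ip_2)e_i,\qquad g_i=\sigma_iS^{1/2}(q_1+\lambda_iq_2)^\top e_i,$$

and the quantities

$$u_i=\mathbb E|f_i|^2,\quad v_i=\mathbb E|g_i|^2,\quad \chi_i=\mathbb E|f_i|^2|g_i|^2,\quad C_i=\mathbb E f_ig_i^\top,\quad m_i=\sigma_i^3a_i.$$

Put $\bar u=\sum_iu_i$ and $\bar v=\sum_iv_i$.

**Proposition 1.** *For all $\Theta$,*

$$2\mathcal L=\operatorname{tr}S+\sum_i(\bar\kappa\chi_i-2\sigma_im_i)+\sum_{i\ne j}\big(\kappa\langle C_i,C_j\rangle+\varepsilon u_iv_j\big). \tag{3}$$

*The flow conserves $\Delta=\|p\|^2-\|q\|^2$, and every trajectory converges to a critical point. On $\mathcal N$ the flow is*

$$\begin{aligned}(\dot p_2)_{li}&=\mathbf 1_{l=i}\,s_i^2(q_1)_{ii}-s_i(\kappa v_i+\varepsilon\bar v)(p_2)_{li},\\ (\dot q_1)_{il}&=\mathbf 1_{l=i}\,s_i^2(p_2)_{ii}-s_is_l(\kappa u_i+\varepsilon\bar u)(q_1)_{il}.\end{aligned} \tag{4}$$

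Even for diagonal weights, the modes interact through $\bar u$ and $\bar v$. MT obtain decoupled equations because they replace

$$\mathbb E[\hat\Sigma D\hat\Sigma]=\kappa SDS+\varepsilon\operatorname{tr}(SD)S$$

by $D\,\mathbb E[\hat\Sigma^2]$ for diagonal $D$. The two agree only when $D$ is a multiple of the identity.

**Fixed Points and Water-Filling.** Let $\theta_*$ be the unique solution of

$$(N+1)\theta=\sum_i(\sigma_i-\theta)_+, \tag{5}$$

and let $r$ be the number of modes with $\sigma_i>\theta_*$. For $0\le k\le r$ and $i\le k$, define

$$\theta_k=\frac{\sum_{l\le k}\sigma_l}{N+1+k},\qquad a_i^{(k)}=\frac{1-\theta_k/\sigma_i}{\kappa s_i},\qquad \mathcal L_k=\frac{\operatorname{tr}S}2-\frac1{2\kappa}\sum_{l\le k}\sigma_l(\sigma_l-\theta_k). \tag{6}$$

Then $0=\theta_0<\dots<\theta_r=\theta_*$. Let $\mathcal M_k$ be the set of points of $V_k$ whose first $k$ modes are pure, have gains $a_i^{(k)}$, and share one ratio $u_i/v_i$.

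**Theorem 2.** *For $k\le r$, the minimizers of $\mathcal L$ on $V_k$ are exactly the points of $\mathcal M_k$, and their loss is $\mathcal L_k$. The global minimizers over all four blocks are exactly the points of $\mathcal M_r$. Mode $j$ is nonzero at the optimum if and only if*

$$N+1>\sum_{i<j}\Big(\sqrt{s_i/s_j}-1\Big).$$

**Convergence at Any Initialization Scale.** The next result needs neither small nor balanced weights.

**Theorem 3.** *The flow converges to a point of $\mathcal M_r$ from*

1. *every initialization in $\mathcal N$ with $a_1,\dots,a_r>0$;*
2. *almost every initialization in $\mathcal N$;*
3. *almost every initialization in $\mathcal D$.*

Case 1 includes all of MT's initializations with nonzero modes. Their limiting gains are therefore $a_i^{(r)}$ for $i\le r$ and zero otherwise, in place of MT's $(\kappa s_i+\varepsilon\operatorname{tr}S)^{-1}$.

**Learning Trajectories and Timescales.** Put $\rho_0=1$ and, for $1\le k\le r$,

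$$\rho_k=\left(\frac{\sum_{i\le k}(\sigma_i-\theta_k)s_i^{-2}}{\sum_{i\le k}(\sigma_i-\theta_k)s_i^{-1}}\right)^{1/2}.$$

After $k$ modes have been learned, the growth rate of a dormant channel with eigenvalue $s$ is

$$\gamma_k(s)=\sqrt{s^4+\frac{\theta_k^2}4\Big(\frac s{\rho_k}-\rho_ks^2\Big)^2}-\frac{\theta_k}2\Big(\frac s{\rho_k}+\rho_ks^2\Big). \tag{7}$$

Set $T_0=0$ and define $T_1,\dots,T_r$ by the triangular system

$$\sum_{l=0}^{k-1}\gamma_l(s_k)\,(T_{l+1}-T_l)=1,\qquad k=1,\dots,r. \tag{8}$$

Let $\Theta^\delta(t)$ solve (2) from $\delta\bar\Theta$, and put

$$z_j=\big((\bar p_2+\bar q_1)_{jj},\ (\bar p_1+\bar q_2)_{jj}\big)\in\mathbb R^2.$$

**Theorem 4.** *Fix $N,d\ge1$ and suppose that $s_1>\dots>s_r$. Then $0<T_1<\dots<T_r$. Moreover, there is a finite set of lines through the origin of $\mathbb R^2$, depending only on $N$ and $S$ and including neither axis, with the following property.*

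*Suppose that $z_1,\dots,z_r$ are nonzero and avoid these lines. Then there are points $\Theta_k\in\mathcal M_k$, with $\Theta_0=0$, and trajectories $\Gamma_k:\mathbb R\to\mathcal D\cap V_k$ of (2) running from $\Theta_{k-1}$ to $\Theta_k$, all independent of $\delta$, such that*

$$\lim_{\delta\to0}\ \sup_{t\ge0}\ \Big\|\Theta^\delta(t)-\sum_{k=1}^r\Big[\Gamma_k\big(t-T_k\log\tfrac1\delta\big)-\Theta_{k-1}\Big]\Big\|=0. \tag{9}$$

*For all sufficiently small $\delta$, the trajectory $\Theta^\delta$ converges to a global minimizer.*

The condition on $\bar\Theta$ holds almost surely for Gaussian initialization of all four blocks. In $\mathcal N$ it only asks that $(\bar p_2+\bar q_1)_{jj}\neq0$ for $j\le r$.

**Loss Dynamics and Plateaus.** Put $T_{r+1}=\infty$. Under the hypotheses of Theorem 4, at time $T\log(1/\delta)$ with $T_k<T<T_{k+1}$, equation (9) gives

$$\mathcal L\to\mathcal L_k,\qquad a_i\to a_i^{(k)}\ \ (i\le k),\qquad w_j\to0\ \ (j>k).$$

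Each drop in the loss has a limiting profile in unscaled time. Since $\theta_k$ increases, each drop lowers the gains of all earlier modes.

For $l\ge1$ we have $\gamma_l(s)<s^2$, so $T_k>1/s_k^2$ for all $k\ge2$. As $N\to\infty$ with $S$ fixed, $r=d$ eventually and $T_k\to1/s_k^2$. This recovers MT's timescales.

**White Inputs.** When all eigenvalues coincide, MT's initial conditions admit a solution by one quadrature.

**Proposition 5.** *Let $S=I$, and start in $\mathcal N\cap\mathcal D$ with $p_2=q_1$. Define $h(t)\ge0$ by*

$$\int_0^{h(t)}\prod_j\big(1+\kappa a_j(0)x\big)^{1/(N+1)}dx=e^{2t}-1.$$

*Then $a_i(t)=\dfrac{a_i(0)\,\dot h(t)}{2\,(1+\kappa a_i(0)h(t))}$ for all $t\ge 0$.*

## 4 Applications

**Fate of the Null Blocks.** MT report from simulations that small null blocks decay. But $W$ is symmetric, so the swapped term $p_1\hat\Sigma Wq_2$ can predict as well as the direct term $p_2W\hat\Sigma q_1$. The initialization decides which one is used.

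**Corollary 6.** *Suppose that $s_1>\dots>s_r$.*

1. *There is $c>0$, depending on $N$ and $S$, such that if $|z_{j,2}|<c|z_{j,1}|$ for all $j\le r$, then $\Theta^\delta(\infty)\in\mathcal N$ for all small $\delta$.*
2. *If $\bar\Theta$ has independent standard normal entries, then $\liminf_{\delta\to0}\Pr[\Theta^\delta(\infty)\notin\mathcal N]\ge\frac12$.*

**Slow and Unlearned Modes.** Take $S=\operatorname{diag}(1,s)$ with $s<1$. The second mode is retained exactly when $s>(N+2)^{-2}$. For $N=8$ and $s=0.01$, its optimal gain is $0$, whereas MT predict about $7.27$.

When the second mode is retained, $T_2=1+(1-s^2)/\gamma$, where $\gamma>0$ solves

$$\gamma^2+\theta_1(s+s^2)\gamma=s^3(s-\theta_1^2),\qquad \theta_1=1/(N+2).$$

Thus $T_2$ diverges at the threshold. In the range $N^{-2}\ll s\ll N^{-1}$ we have $\gamma\le s^2\ll\theta_1s$, and so $T_2\sim1/(Ns^3)$. The inverse-square law becomes an inverse-cube law there.

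**Scaling with Context Length.** The corrected optimum also changes the scaling exponent of the loss.

**Corollary 7.** *Let $s_i=i^{-\alpha}$ with $\alpha>1$. Let $d\to\infty$ and then $N\to\infty$. The optimal loss has order $N^{1-\alpha}$ if $\alpha<2$, order $N^{-1}\log^2N$ if $\alpha=2$, and order $N^{-1}$ if $\alpha>2$.*

MT's formula for the final loss has order $\sum_i\min(s_i,1/N)\asymp N^{-(1-1/\alpha)}$. This is larger by a power of $N$ in every case.

## 5 Discussion

Staged learning in MT's model survives the removal of aligned, balanced and null initialization. A finite context, however, makes the modes compete. The level $\theta_k$ measures this competition, and it controls which modes are learned, how far their gains shrink, and how long the plateaus last.

Our results concern population gradient flow with commuting Gaussian tasks. They do not quantify the effects of a finite task pool or a finite step size. The limit (9) is taken at fixed $N$ and $S$, and we do not give elementary formulas for the orbits $\Gamma_k$. We leave open whether almost every large initialization, with all four blocks nonzero and unaligned, also reaches the optimum.

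## Appendix A. Derivations

We use three standard facts about the gradient flow of a real polynomial.

- **(F1)** A bounded trajectory converges to a critical point (Łojasiewicz, 1984). There are finitely many critical values, by the semialgebraic Sard theorem.
- **(F2)** The initial points whose trajectories converge to a critical point with a negative Hessian eigenvalue form a null set (see Bah et al., 2022).
- **(F3)** Let $B$ be a sufficiently small ball around a nondegenerate critical point with exactly one negative Hessian eigenvalue. On a smaller ball there is an analytic function whose zeros flow to the critical point, while all other points eventually leave $B$. This is the analytic stable manifold theorem (Coddington and Levinson, 1955).

### A.1 Expected Loss and Symmetries

*Proof of Proposition 1.* Let $F$ have columns $f_i$ and let $G$ have rows $g_i^\top$. Write $\hat\Sigma=S^{1/2}\Xi S^{1/2}$. Averaging over the query gives $2\mathcal L=\mathbb E\|F\Xi G-\Lambda S^{1/2}\|^2$.

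We have $\mathbb E\,\Xi=I$, and Wick's formula gives $\mathbb E[\Xi D\Xi]=\kappa D+\varepsilon\operatorname{tr}(D)I$ for symmetric $D$. Hence

$$2\mathcal L=\mathbb E\|FG-\Lambda S^{1/2}\|^2+\varepsilon\,\mathbb E\|FG\|^2+\varepsilon\,\mathbb E\|F\|^2\|G\|^2. \tag{10}$$

Here $FG=\sum_if_ig_i^\top$, the pairs $(f_i,g_i)$ are independent, and $\mathbb E\langle FG,\Lambda S^{1/2}\rangle=\sum_i\sigma_im_i$. Expanding gives (3).

On $\mathcal N$ we have $C_i=0$ and $\chi_i=u_iv_i$, so

$$2\mathcal L=\operatorname{tr}S-2\sum_is_i^2a_i+\kappa\sum_iu_iv_i+\varepsilon\bar u\bar v.$$

Since $\mathcal N$ is invariant (see below), differentiation gives (4).

Invariance under $(p,q)\mapsto(cp,q/c)$ gives $\dot\Delta=0$. The last expectation in (10) is quadratic in each of $p$ and $q$. It is positive when both are nonzero, because a product of nonzero polynomials in $\lambda$ is nonzero. By compactness it is at least a positive constant times $\|p\|^2\|q\|^2$. Bounds on $\mathcal L$ and $|\Delta|$ therefore bound $\Theta$, and (F1) applies. ∎

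**Invariant subspaces.** By (3), the loss is unchanged by three kinds of isometry: negating one mode, negating $(p_1,q_2)$, and conjugating all blocks by a diagonal sign matrix. Taking fixed spaces shows that $V_k$, $\mathcal N$ and $\mathcal D$ are invariant.

On $\mathcal D$ we have $\langle C_i,C_j\rangle=0$ for $i\ne j$. Negating one channel of one mode is then also a symmetry. So a pure mode stays pure on $\mathcal D$, and its channel obeys (4) with $l=i$.

Keeping the query in $ZZ^\top$ would add $\varepsilon p_1x_qx_q^\top q_1x_q$ to (1). This term vanishes on $\mathcal N$. Replacing $W$ by $-W$ shows that the loss would still be even in $(p_1,q_2)$. Thus the flow on $\mathcal N$ would be unchanged.

**Rescalings.** Suppose that $u_iv_j=u_jv_i$ for all $i,j$. By (3), the rescaling $(f_i,g_i)\mapsto(e^{\nu_i}f_i,e^{-\nu_i}g_i)$ raises $\mathcal L$ by

$$\varepsilon\sum_{i<j}u_iv_j\big(\cosh(2\nu_i-2\nu_j)-1\big). \tag{11}$$

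Put $\tilde{\mathcal L}=\mathcal L+\Delta^2$. This function is nonincreasing along (2), and its gradient flow agrees with (2) on $\{\Delta=0\}$. Suppose that, at a critical point with $\Delta=0$, the Hessian kernel of $\mathcal L$ is spanned by the common rescaling $(p,-q)=\frac12\nabla\Delta$. Then the point is nondegenerate for $\tilde{\mathcal L}$, with the same number of negative eigenvalues. We will use this within invariant coordinate subspaces.

### A.2 Fixed Points

For a set $I$ of modes, put $\theta_I=\sum_{i\in I}\sigma_i/(N+1+|I|)$. Then

$$(N+1)\theta_I=\sum_{i\in I}(\sigma_i-\theta_I)\le\sum_i(\sigma_i-\theta_I)_+,$$

so $\theta_I\le\theta_*$. In particular, $\sigma_r>\theta_k$ for all $k\le r$. The identity $(N+k)(\theta_k-\theta_{k-1})=\sigma_k-\theta_k$ shows that $\theta_k$ increases, and (5) gives $\theta_r=\theta_*$.

*Proof of Theorem 2.* Write $f_i=\bar f_i+\lambda_if_i'$ and $g_i=\bar g_i+\lambda_ig_i'$. Then

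$$f_ig_i^\top=C_i+\lambda_iB_i+(\lambda_i^2-1)E_i,$$

where

$$C_i=\bar f_i\bar g_i^\top+E_i,\qquad B_i=\bar f_ig_i'^\top+f_i'\bar g_i^\top,\qquad E_i=f_i'g_i'^\top.$$

Thus $\chi_i=\|C_i\|^2+\|B_i\|^2+2\|E_i\|^2$ and $(B_i)_{ii}=m_i$. Equation (3) becomes

$$\begin{aligned}2\mathcal L={}&Q(m)+\kappa\Big\|\sum_iC_i\Big\|^2+\varepsilon\sum_{i<j}\big(u_iv_j+u_jv_i-2|m_im_j|\big)\\&+\sum_i\Big(\varepsilon\|C_i\|^2+\bar\kappa\|B_i-m_ie_ie_i^\top\|^2+2\bar\kappa\|E_i\|^2\Big),\end{aligned} \tag{12}$$

with

$$Q(m)=\operatorname{tr}S-2\sum_i\sigma_im_i+\kappa\sum_im_i^2+\varepsilon\Big(\sum_i|m_i|\Big)^2.$$

Cauchy–Schwarz gives $m_i^2\le u_iv_i$, so every term after $Q$ in (12) is nonnegative.

The function $Q$ is strictly convex. Its optimality conditions are $\kappa m_i=(\sigma_i-\theta)_+$ with $\theta=\varepsilon\sum_i|m_i|$, which is (5). Under the constraint $m_j=0$ for $j>k$, the solution is $\kappa m_i=\sigma_i-\theta_k>0$ for $i\le k$. The minimum values are $2\mathcal L_r$ and $2\mathcal L_k$ respectively. All other terms of (12) vanish on $\mathcal M_k$, so these values are attained.

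Conversely, those terms must vanish at any minimizer. Let $m_i>0$. Since $E_i=0$, either $g_i'=0$ or $f_i'=0$. In the first case $f_i'\bar g_i^\top=m_ie_ie_i^\top$, and $C_i=0$ forces $\bar f_i=0$. The mode is then pure and direct. The second case gives a pure swapped mode in the same way.

Now $u_iv_i=m_i^2$ for these modes, and the sum over $i<j$ forces a common ratio $u_i/v_i$. If $m_j=0$, the same sum forces $u_1v_j+u_jv_1=0$, so $w_j=0$.

Finally, (5) shows that $\sigma_j>\theta_*$ exactly when $(N+1)\sigma_j>\sum_{i<j}(\sigma_i-\sigma_j)$. ∎

Let $\mathcal S_k=\mathcal M_k\cap\{\Delta=0\}$, so that $\mathcal S_0=\{0\}$.

**Lemma A1.** *For $1\le k\le r$, the set $\mathcal S_k$ is finite and consists of nondegenerate minima of $\tilde{\mathcal L}|_{V_k}$. On it, $\varepsilon\bar u=\theta_k\rho_k$ and $\varepsilon\bar v=\theta_k/\rho_k$.*

*Proof.* On $\mathcal M_k$ we have $u_i=\rho m_i$ and $v_i=m_i/\rho$ for some $\rho>0$. Therefore

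$$\Delta=\rho\sum_im_i/s_i-\rho^{-1}\sum_im_i/s_i^2,$$

which vanishes only at $\rho=\rho_k$. Only channels and signs remain to be chosen. The formulas for $\bar u,\bar v$ follow from $\varepsilon\sum_im_i=\theta_k$.

Near such a point of $V_k$, each term of (12) is smooth and minimal at the point. Along a vector in the Hessian kernel, the first variations of $m_i,B_i,C_i,E_i$ must therefore vanish.

For a direct mode, the condition on $E_i$ says that $g_i'$ does not vary. The condition on $C_i$ then says that $\bar f_i$ does not vary. The condition on $B_i$ leaves only a rescaling of the mode. Swapped modes are treated likewise. By (11), all the rescalings must be equal. ∎

### A.3 Dormant Modes

The loss is even in $w_j$, so

$$\dot w_j=M_j(\Theta)w_j,\qquad M_j(\Theta)=-\int_0^1(\nabla^2_{w_j}\mathcal L)(w_1,\dots,\tau w_j,\dots,w_d)\,d\tau.$$

The matrix $M_j$ is symmetric and polynomial in $\Theta$.

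Let $\Theta\in\mathcal D$ have $w_j=0$. The terms of $2\mathcal L$ that are quadratic in $w_j$ are

$$-2\sigma_jm_j+\varepsilon(\bar vu_j+\bar uv_j)+2\kappa\sum_{i\neq j}\langle C_i,C_j\rangle.$$

The last sum involves only off-diagonal entries of mode $j$. Hence $M_j$ preserves each channel and acts on it by

$$A_j(\Theta)=\begin{pmatrix}-\varepsilon\bar vs_j&s_j^2\\s_j^2&-\varepsilon\bar us_j^2\end{pmatrix}. \tag{13}$$

This matrix has a positive eigenvalue exactly when $\sigma_j>\varepsilon\sqrt{\bar u\bar v}$.

On $\mathcal S_k$, its top eigenvalue is $\gamma_k(s_j)$, by Lemma A1. Let $\omega_{kj}$ be the corresponding positive unit eigenvector. All $C_i$ vanish on $\mathcal S_k$, so $M_j$ is negative semidefinite on the off-diagonal entries there.

For $z,y\in\mathbb R^2$, let $z\otimes y$ denote the diagonal mode with direct pair $z_1y$ and swapped pair $z_2y$. Put $\gamma_{kj}=\max(\gamma_k(s_j),0)$. We have shown that on $\mathcal S_k$:

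- $M_j\preceq\gamma_{kj}I$ for every $j>k$;
- for $k<j\le r$, the top eigenvalue of $M_j$ is $\gamma_{kj}>0$, with eigenspace $\mathbb R^2\otimes\omega_{kj}$.

**Lemma A2.** *Let $\dot y=A(t)y$ in $\mathbb R^2$, where $A(t)$ is symmetric with a fixed positive off-diagonal entry. A nonzero nonnegative solution remains so. Suppose that $A(t)\to A_\infty$, with top eigenvalue $\gamma$ and positive eigenvector $\omega$. If $\gamma>0$, such a solution is unbounded. If $\|A(t)-A_\infty\|$ is integrable, then $e^{-\gamma t}\omega^\top y$ has a finite positive limit.*

*Proof.* The vector field points inward on the boundary of the quadrant. In the quadrant, $|y|$ is at most a constant times $\omega^\top y$. Thus $\frac d{dt}\log(\omega^\top y)=\gamma+O(\|A(t)-A_\infty\|)$. ∎

### A.4 Critical Points and Global Convergence

On $\mathcal D$, write $f_i=(\phi_0+\lambda_i\phi_1)e_i$ and $g_i=(\psi_0+\lambda_i\psi_1)e_i$, suppressing the mode index on $\phi,\psi\in\mathbb R^2$. Call the mode *mixed* if $\phi$ and $\psi$ are nonzero and parallel. A pure mode is never mixed.

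**Lemma A3.** *Let $\Theta\in\mathcal D$ be a nonzero critical point, and put $\theta=\varepsilon\sqrt{\bar u\bar v}$. Then $\theta>0$. Each nonzero mode has $u_i/v_i=\bar u/\bar v$ and $\sigma_i>\theta$. It is either mixed, or pure with $\kappa m_i=\sigma_i-\theta$. A mixed mode gives a negative Hessian direction in $\mathcal D$.*

*Proof.* Regard $f_i,g_i$ as scalars and define

$$H=\mathbb E\left[(\bar\kappa f_ig_i-\sigma_i\lambda_i)\begin{pmatrix}1&\lambda_i\\\lambda_i&\lambda_i^2\end{pmatrix}\right].$$

Its entries are

$$H_{00}=\bar\kappa(\phi_0\psi_0+\phi_1\psi_1),\qquad H_{01}=\bar\kappa m_i-\sigma_i,\qquad H_{11}=\bar\kappa(\phi_0\psi_0+3\phi_1\psi_1).$$

By (3), the critical point equations are

$$H\psi=-\varepsilon(\bar v-v_i)\phi,\qquad H\phi=-\varepsilon(\bar u-u_i)\psi.$$

If $p=0$, each $H$ is invertible and so $q=0$. The converse holds too. Hence $\theta>0$.

Symmetry of $H$ gives $\bar vu_i=\bar uv_i$. Apply a common rescaling to make $\bar u=\bar v$. This preserves criticality, $\theta$, and the signature of the Hessian. A nonzero mode now satisfies

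$$|\phi|^2=|\psi|^2=:n>0,\qquad H\psi=-\vartheta\phi,\qquad H\phi=-\vartheta\psi,\qquad \vartheta:=\theta-\varepsilon n\ge0.$$

Suppose that $\phi\ne\pm\psi$. The two vectors then form a basis, so these equations determine $H$:

$$H=-\frac\vartheta n\big(\phi\psi^\top+\psi\phi^\top-(\phi^\top\psi)I\big).$$

The trace is zero, which gives $\phi_0\psi_0=-2\phi_1\psi_1$. Comparing the entries $H_{00}$ then gives $(\bar\kappa+3\vartheta/n)\phi_1\psi_1=0$. Both products vanish, so the mode is pure.

In both the pure and mixed cases, $\phi^\top H\psi=-\vartheta n$ reads

$$\sigma_im_i=\bar\kappa\chi_i-\varepsilon n^2+\theta n.$$

In both cases $\chi_i\ge n^2$ and $m_i\le n$, so $m_i>0$ and $\sigma_i>\theta$. For a pure mode $\chi_i=n^2$ and $m_i=n$, which gives the stated formula.

For a mixed mode, negate a channel if necessary so that $\phi=\psi$. Then $\operatorname{tr}H>0$. Let $\phi^\perp$ be a unit vector orthogonal to $\phi$, and perturb the mode to

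$$(\phi+\mu\phi^\perp,\ \phi-\mu\phi^\perp). \tag{14}$$

The product $f_ig_i$ changes by $-\mu^2(\phi_0^\perp+\lambda_i\phi_1^\perp)^2$, and $u_i,v_i$ each increase by $\mu^2$. So $\mathcal L$ changes by

$$\mu^2\big(\vartheta-\phi^{\perp\top}H\phi^\perp\big)+O(\mu^4)=-\mu^2\operatorname{tr}H+O(\mu^4).\qquad∎$$

If all nonzero modes are pure and form the set $I$, then $\theta=\varepsilon\sum_{i\in I}m_i$. Lemma A3 therefore gives $\theta=\theta_I$.

*Proof of Theorem 3.* Consider a critical point in $\mathcal D$ with no mixed mode, and let $I$ be its set of nonzero modes. If $I\supseteq\{1,\dots,r\}$, then

$$(N+1)\theta_I=\sum_{i\in I}(\sigma_i-\theta_I)\ge\sum_{i\le r}(\sigma_i-\theta_*)=(N+1)\theta_*.$$

The inequality is strict if $I$ has any further element. Since $\theta_I\le\theta_*$, it has none, and the point lies in $\mathcal M_r$. Otherwise some $j\le r$ has $w_j=0$ and $\sigma_j>\theta_I$, so $A_j$ has a positive eigenvalue.

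Together with Lemma A3, this gives a negative Hessian direction in $\mathcal D$ at every critical point of $\mathcal D\setminus\mathcal M_r$. Case 3 follows from (F2), applied within $\mathcal D$.

Now take a critical point in $\mathcal N\setminus\mathcal M_r$. We claim that some $j\le r$ has a vanishing direct pair whose coefficient matrix in (4) has a positive eigenvalue.

If $\bar u\bar v>0$, then (4) forces the off-diagonal entries to vanish, and the first paragraph applies. If $\bar u\bar v=0$, then (4) forces every direct pair to vanish. Each coefficient matrix then has a zero diagonal entry, hence a negative determinant. This proves the claim.

The coefficient matrix of a vanishing pair is minus the Hessian on that pair, so (F2) gives case 2. In case 1, the pair starts in the positive quadrant, up to sign. Lemma A2 then rules out convergence to the critical point. ∎

### A.5 Leaving a Plateau

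**Lemma A4.** *Let $k<r$ and $\Theta_k\in\mathcal S_k$. Put $\gamma=\gamma_{k,k+1}$ and $\omega=\omega_{k,k+1}$. For each $z\in\mathbb R^2$ there is a unique trajectory in $V_{k+1}$ with*

$$\Gamma(\tau;z)=\Theta_k+e^{\gamma\tau}z\otimes\omega+o(e^{\gamma\tau})\qquad(\tau\to-\infty), \tag{15}$$

*where $z\otimes\omega$ occupies mode $k+1$. This trajectory lies in $\mathcal D\cap\{\Delta=0\}$ and preserves the channels of the first $k$ modes. For $z\neq0$ outside finitely many directions, none along an axis, it converges to a point of $\mathcal S_{k+1}$.*

*Proof.* **Step 1: construction.** On $V_{k+1}$, write the equation for $\xi=\Theta-\Theta_k$ as $\dot\xi=J\xi+P(\xi)$, where the polynomial $P$ has no constant or linear term. The symmetric matrix $J$ is negative semidefinite on $V_k$ and equals $M_{k+1}(\Theta_k)$ on the last mode. Its top eigenvalue is therefore $\gamma$.

By variation of constants, a trajectory satisfies (15) exactly when $\xi=O(e^{\gamma\tau})$ and

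$$\xi(\tau)=e^{\gamma\tau}z\otimes\omega+\int_{-\infty}^\tau e^{J(\tau-\tau')}P(\xi(\tau'))\,d\tau'.$$

Use the norm $\sup_{\tau\le\tau_0}e^{-\gamma\tau}\|\xi(\tau)\|$. On any fixed ball, the integral term has size and Lipschitz constant $O(e^{\gamma\tau_0})$. For very negative $\tau_0$ we obtain a contraction, uniformly over bounded sets of complex $z$.

This proves existence and uniqueness. The Picard iterates are polynomials in $z$, so $\Gamma(\tau;z)$ is analytic in $z$ for $\tau\le\tau_0$. The flow extends this to every $\tau$ for real $z$. By uniqueness, multiplying $z$ by a positive number only shifts time.

Let $\mathcal E\subset\mathcal D\cap V_{k+1}$ be the invariant subspace in which each of the first $k$ modes uses only its channel at $\Theta_k$. The iterates lie in $\mathcal E$, so $\Gamma$ does too. Conservation gives $\Delta=0$ along it.

**Step 2: possible limits.** For $z\ne0$, the limit has loss below $\mathcal L_k$. By Theorem 2, mode $k+1$ is nonzero there. Lemma A3 then gives $\theta<\sigma_{k+1}$ at the limit.

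At very negative times, the channel of each earlier mode lies in the positive quadrant, up to sign. If it tended to zero, its coefficient matrix would tend to (13), which has a positive eigenvalue because $\theta<\sigma_{k+1}$. This contradicts Lemma A2.

So all $k+1$ modes are nonzero at the limit. If the last is pure, the limit lies in $\mathcal S_{k+1}$. Otherwise it is a *mixed point*: a critical point of $\mathcal E\cap\{\Delta=0\}$ with all $k+1$ modes nonzero and the last one mixed.

**Step 3: mixed points.** We show that there are finitely many mixed points and that they have equal loss. We also show that each is nondegenerate for $\tilde{\mathcal L}|_{\mathcal E}$, with exactly one negative eigenvalue.

Use coordinates $(x_i,y_i)$ for the pure modes, with $u_i=x_i^2$, $v_i=y_i^2$ and $m_i=x_iy_i$. Use $(\phi,\psi)$ for the last mode. After the normalizations in Lemma A3, a mixed point has $x=y$ and $\phi=\psi$. The loss is invariant under $(x,\phi)\leftrightarrow(y,\psi)$. Its Hessian therefore splits between the even and odd subspaces of this exchange.

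On the even subspace, put $X=\phi\phi^\top$ and $m_i=x_i^2$. With sums over $i\le k$, the function $2\mathcal L$ equals

$$\begin{aligned}\Psi(m,X)={}&\operatorname{tr}S-2\sum_i\sigma_im_i-4\sigma_{k+1}X_{01}+\kappa\sum_im_i^2\\&+\varepsilon\Big(\sum_im_i+\operatorname{tr}X\Big)^2+\kappa(\operatorname{tr}X)^2+\bar\kappa\,(4X_{01}^2+2X_{11}^2).\end{aligned}$$

This is a strictly convex quadratic in $m$ and the symmetric matrix $X$. At a mixed point $\nabla_m\Psi=0$, because every $x_i$ is nonzero. Also $\nabla_X\Psi=2(H+\vartheta I)$. This matrix annihilates $\phi$ and has positive trace, so it is positive semidefinite.

These are the optimality conditions for minimizing $\Psi$ over $m\in\mathbb R^k$ and $X\succeq0$. Hence $(m,X)$ is the same at every mixed point. Equality of the losses follows. So does finiteness, since each orbit of the common rescaling meets $\{\Delta=0\}$ once.

The second variation of $2\mathcal L$ in an even direction $(\dot x,\dot\phi)$ is

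$$\nabla^2\Psi\big[(\dot m,\dot X),(\dot m,\dot X)\big]+4\dot\phi^\top(H+\vartheta I)\dot\phi.$$

It is positive definite because $(\dot x,\dot\phi)\mapsto(\dot m,\dot X)$ is injective.

The odd subspace is spanned by the $k+1$ mode rescalings and the direction (14). When these perturbations are combined, the loss is even in $\mu$, so the Hessian has no cross terms between them. The direction (14) is negative. By (11), the Hessian on the rescalings is positive semidefinite, with only the common rescaling in its kernel. This proves the claims.

**Step 4: exceptional directions.** Call a unit vector $z$ *bad* if $\Gamma(\cdot\,;z)$ converges to a mixed point. The points of $\mathcal S_{k+1}$ are asymptotically stable for $\tilde{\mathcal L}|_{\mathcal E}$, so the bad set is closed. No direction along an axis is bad, since the last mode then stays pure.

Let $z_0$ be bad, with limit $\Theta^\dagger$. Choose a ball $B$ around $\Theta^\dagger$ as in (F3), containing no other critical point of $\tilde{\mathcal L}|_{\mathcal E}$. A trajectory that leaves $B$ from near its centre crosses a fixed annulus on which the gradient norm is bounded below. It therefore loses a fixed amount of $\tilde{\mathcal L}$. If it starts close enough to $\Theta^\dagger$, it ends below the common loss of the mixed points.

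Fix a large time $\tau$. For $z$ near $z_0$, it follows that $z$ is bad exactly when $\Gamma(\tau;z)$ is a zero of the function in (F3). Near each of its points, the bad set is thus the zero set of an analytic function on the circle.

The accumulation points of the bad set consequently form an open and closed subset of the circle. This subset omits the axes, so it is empty. The bad set is therefore finite. ∎

### A.6 The Full Trajectory

*Proof of Theorem 4.* Take the lines spanned by the bad directions of Lemma A4, over all points of $\mathcal S_0,\dots,\mathcal S_{r-1}$. There are finitely many.

**Ordering of the modes.** Dividing (13) by $s_j^2$ shows that $\gamma_l(s)/s^2$ is nondecreasing in $s$. We also have $s_r>s_{r+1}$ when $r<d$. Hence $\gamma_{lk}>\gamma_{lj}$ whenever $l<k\le r$ and $j>k$. Define

$$\beta_{kj}=1-\sum_{l<k}\gamma_{lj}(T_{l+1}-T_l).$$

Equation (8) says that $\beta_{kk}=0$, and that $T_{k+1}-T_k=\beta_{k,k+1}/\gamma_{k,k+1}$. By induction, the $T_k$ increase strictly and $\beta_{kj}>0$ for $j>k$.

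**Induction hypothesis.** Put $t_k=T_k\log(1/\delta)$. We prove the following for $k=0,\dots,r$. There is a trajectory $\Gamma_k$ in $\mathcal D\cap V_k\cap\{\Delta=0\}$, with forward limit $\Theta_k\in\mathcal S_k$, such that as $\delta\to0$:

- **(a)** $\Theta^\delta(t_k)\to\Gamma_k(0)$;
- **(b)** $\delta^{-\beta_{kj}}w_j(t_k)$ is bounded for every $j>k$;
- **(c)** for $k<j\le r$ this vector converges, and if $k\ge1$ its limit is $z_j\otimes y$ for some nonzero $y\ge0$.

For $k=0$, take $\Gamma_0=0$. Now assume the statement for some $k<r$. All trajectories with $\delta\le1$ lie in one compact set, by Appendix A.1. Below, $K$ and $c$ denote positive constants independent of $\delta$ and of a large parameter $R$.

For $j>k$, define $Y_j$ by

$$w_j(t)=\delta^{\beta_{kj}}e^{\gamma_{kj}(t-t_k)}Y_j(t)=\delta^{\beta_{k+1,j}}e^{-\gamma_{kj}(t_{k+1}-t)}Y_j(t). \tag{16}$$

With $D(t)=\|\Theta^\delta(t)-\Theta_k\|$, we have

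$$\dot Y_j=\big(M_j(\Theta_k)-\gamma_{kj}I\big)Y_j+O(D(t)|Y_j|). \tag{17}$$

The constant matrix here is negative semidefinite, so

$$|Y_j(t)|\le K\exp\Big(K\int_{t_k}^tD\Big). \tag{18}$$

**Step 1: arrival at the plateau.** For $k<j\le r$, let $\Pi_j$ be the orthogonal projection onto $\mathbb R^2\otimes\omega_{kj}$. We claim that

$$\lim_{R\to\infty}\lim_{\delta\to0}\Pi_jY_j(t_k+R)=\zeta_j:=c_j\,z_j\otimes\omega_{kj}\quad\text{for some }c_j>0. \tag{19}$$

By continuous dependence, $\delta^{-\beta_{kj}}w_j(t_k+\tau)$ converges on bounded intervals to a solution of $\dot w=M_j(\Gamma_k(\tau))w$. If $k=0$, the matrix is constant and $\Pi_j\bar w_j=\frac12z_j\otimes(1,1)$, which gives (19).

If $k\ge1$, the solution has the form $z_j\otimes y(\tau)$ with $\dot y=A_j(\Gamma_k)y$. Lemma A1 makes the convergence $\Gamma_k\to\Theta_k$ exponential. Lemma A2 now gives (19).

**Step 2: staying near the saddle.** Let $I_R=[t_k+R,\ t_{k+1}-R]$. We show that

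$$\lim_{R\to\infty}\limsup_{\delta\to0}\Big(\sup_{I_R}D+\int_{I_R}D\Big)=0. \tag{20}$$

Let $\xi$ be the $V_k$-component of $\Theta^\delta-\Theta_k$, and let $w_{>k}$ be the remaining component. By Lemma A1, $\tilde{\mathcal L}|_{V_k}$ is strongly convex on a fixed ball around $\Theta_k$. For large $R$ and small $\delta$, the point $\Theta_k+\xi(t_k+R)$ is inside this ball. When $k=0$, simply put $\xi=0$.

Follow the trajectory on $I_R$ until $\Theta_k+\xi$ leaves the ball or $\int_{t_k+R}^tD$ reaches $1$. As $\delta\to0$, the earlier integral $\int_{t_k}^{t_k+R}D$ tends to $\int_0^R\|\Gamma_k-\Theta_k\|$, which is bounded independently of $R$. So (18) gives $|Y_j|\le K$ up to the stopping time.

Put $\gamma=\gamma_{k,k+1}$, and choose $b\in(0,1]$ with $b\le\beta_{k+1,j}$ for all $j>k+1$. By (16),

$$\|w_{>k}(t)\|\le K\big(e^{-\gamma(t_{k+1}-t)}+\delta^b\big). \tag{21}$$

The loss is even in $w_{>k}$, and conservation gives $\Delta(\Theta_k+\xi)=O(\delta^2+\|w_{>k}\|^2)$. Therefore

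$$\dot\xi=-\nabla(\tilde{\mathcal L}|_{V_k})(\Theta_k+\xi)+O\big(\delta^2+\|w_{>k}\|^2\big).$$

Strong convexity and Grönwall's inequality yield

$$\|\xi(t)\|\le\|\xi(t_k+R)\|\,e^{-c(t-t_k-R)}+K\big(e^{-2\gamma(t_{k+1}-t)}+\delta^{2b}\big). \tag{22}$$

Note that $\delta^b\log(1/\delta)\to0$. By (21) and (22), the supremum and the integral of $D$, from $t_k+R$ to the stopping time, are at most

$$K\big(\|\Gamma_k(R)-\Theta_k\|+e^{-\gamma R}\big)+o(1)\qquad(\delta\to0).$$

For large $R$ and small $\delta$, neither stopping condition is therefore reached. This proves (20).

**Step 3: amplitudes at the end of the plateau.** Apply variation of constants to (17) on $I_R$. The error is at most $K\int_{I_R}D$. As $\delta\to0$, the length of $I_R$ diverges, so the matrix exponential tends to $\Pi_j$. By (19) and (20),

$$\lim_{R\to\infty}\limsup_{\delta\to0}|Y_j(t_{k+1}-R)-\zeta_j|=0\qquad(k<j\le r). \tag{23}$$

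**Step 4: the next transition.** Each $Y_j$ grows by a bounded factor over a fixed time interval. Thus (b) holds at stage $k+1$.

By Arzelà–Ascoli, every sequence $\delta\to0$ has a subsequence along which $\Theta^\delta(t_{k+1}+\tau)$ converges locally uniformly to an entire trajectory $\Gamma$. It lies in $V_{k+1}$, by (b). Equations (16), (22) and (23) give

$$\Gamma(-R)=\Theta_k+e^{-\gamma R}\zeta_{k+1}+o(e^{-\gamma R})\qquad(R\to\infty).$$

Lemma A4 identifies it uniquely as $\Gamma_{k+1}:=\Gamma(\cdot\,;c_{k+1}z_{k+1})$. This proves (a). By the condition on $z_{k+1}$, the forward limit $\Theta_{k+1}$ lies in $\mathcal S_{k+1}$.

For $k+1<j\le r$, take any subsequential limit $\hat w(\tau)$ of $\delta^{-\beta_{k+1,j}}w_j(t_{k+1}+\tau)$. It solves $\dot w=M_j(\Gamma_{k+1})w$, and (23) gives $e^{\gamma_{kj}R}\hat w(-R)\to\zeta_j$.

Let $\Phi_R$ be the propagator of this equation from time $-R$ to $0$. Since $\Gamma_{k+1}-\Theta_k$ is integrable at $-\infty$, we have $\|\Phi_R\|\le Ke^{\gamma_{kj}R}$. Hence

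$$\hat w(0)=\lim_{R\to\infty}e^{-\gamma_{kj}R}\,\Phi_R\zeta_j,$$

which does not depend on the subsequence. By (13) and Lemma A2, it has the form $z_j\otimes y$ with $y\ge0$. It is nonzero because $\hat w$ is a nonzero solution of a linear equation. This proves (c) and completes the induction.

**Step 5: all times.** By Theorem 2 and Lemma A1, $\Theta_r$ is an isolated global minimizer of $\tilde{\mathcal L}$ on the whole parameter space. Since $\tilde{\mathcal L}$ is nonincreasing along (2), this point is Lyapunov stable. Therefore

$$\lim_{R\to\infty}\limsup_{\delta\to0}\ \sup_{t\ge t_r+R}\|\Theta^\delta(t)-\Theta_r\|=0.$$

On each window $|t-t_k|\le R$ with $t\ge0$, both $\Theta^\delta(t)$ and the sum in (9) equal $\Gamma_k(t-t_k)+o(1)$. On the interval following that window, both are uniformly close to $\Theta_k$ for large $R$, by (20) or by the last display. Letting $\delta\to0$ and then $R\to\infty$ proves (9).

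Finally, $\mathcal L(\Theta^\delta(\infty))$ is a critical value that tends to $\mathcal L_r$. There are finitely many critical values, so it equals $\mathcal L_r$ for small $\delta$. ∎

### A.7 White Inputs and Applications

*Proof of Proposition 5.* For $S=I$, equation (4) preserves $p_2=q_1$ on $\mathcal N\cap\mathcal D$ and gives

$$\dot a_i=2a_i\Big(1-\kappa a_i-\varepsilon\sum_ja_j\Big).$$

The proposed functions satisfy $\dot a_i=a_i(\ddot h/\dot h-2\kappa a_i)$. Differentiating the definition of $h$ gives

$$\frac{\ddot h}{\dot h}=2-\frac{2\kappa}{N+1}\sum_ja_j=2-2\varepsilon\sum_ja_j.$$

So they solve the same equation. The initial values agree because $h(0)=0$ and $\dot h(0)=2$. ∎

*Proof of Corollary 6.* By Lemma A4, mode $k$ uses the same channel in $\Theta_r$ as in $\Theta_k$. For small $\delta$, the limit $\Theta^\delta(\infty)$ lies in $\mathcal M_r$ and is close to $\Theta_r$. It therefore uses the same channels.

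In Lemma A4, a direction along the first axis selects the direct channel. By asymptotic stability, so do all nearby directions. There are finitely many points $\Theta_k$ to consider, which proves part 1.

On $\mathcal D\cap V_1$ the loss depends only on the product $f_1g_1$, so exchanging $p$ and $q$ is an isometric symmetry. It exchanges the two channels and the two coordinates of $z_1$. For Gaussian $\bar\Theta$, the first mode thus selects the swapped channel with probability $\frac12$. Part 2 follows by Fatou's lemma. ∎

*Proof of Corollary 7.* Equations (5) and (6) give

$$2\mathcal L_r=\frac{\operatorname{tr}S}{N+1}+N\theta_*^2+\frac N{N+1}\sum_i\min(s_i,\theta_*^2).$$

For fixed $N$, we have $\theta_*\ge1/(N+2)$, so $\theta_*$ does not depend on $d$ once $d$ is large. After $d\to\infty$, the last sum has order $\theta_*^{2-2/\alpha}$.

As $\theta\to0$, the right side of (5) has order $\theta^{1-2/\alpha}$ if $\alpha<2$, order $\log(1/\theta)$ if $\alpha=2$, and order $1$ if $\alpha>2$. Thus $\theta_*$ has order $N^{-\alpha/2}$, $N^{-1}\log N$ and $N^{-1}$ in the three cases. Substitution gives the stated rates. ∎
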